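\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\betab}{\boldsymbol\beta}
\newcommand{\eps}{\boldsymbol\varepsilon}
\newcommand{\cp}{\xrightarrow{P}}

\begin{document}
\centerline{\large\bf A short proof of consistency of $p$-value criteria}
\centerline{\large\bf for linear regression of growing dimension}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract.
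We give a short, self-contained proof of the theorem of Pokarowski, Mielniczuk and Teisseyre on consistency of the minimal $p$-value criterion in Gaussian regression with a growing number of predictors. The $p$-value is monotone in the size of the model as well as in its residual sum of squares. Hence only beta tails of three fixed dimensions have to be estimated, and only up to constant factors. For every nonempty true model the theorem is proved under its original assumptions. For the empty true model we show that the original statement can fail when the number of predictors is not $o(\sqrt n)$, and we determine exactly when it holds.

\section{Introduction}
We study selection of variables in the linear model
\begin{equation}
\label{LM}
\Y=\X\betab+\eps,
\end{equation}
in which $\X$ has $n$ rows and $M_n$ columns, and the error $\eps\sim N(0,\sigma^2\I)$, $\sigma^2>0$, is independent of $\X$. The horizon $M_n$ may increase with $n$, while the nonzero coordinates of $\betab$ stay fixed. A selection rule is consistent if the probability that it returns exactly their positions tends to one.

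The minimal $p$-value criterion (mPVC) tests the empty model against each candidate and selects the candidate with the smallest weighted $p$-value. Its counterpart, the maximal $p$-value criterion (MPVC), tests each candidate against the full model. Both were proposed by Pokarowski and Mielniczuk for a fixed number of deterministic regressors; see the account in \citet{PMT}, referred to below as PMT. The main result of PMT, their Theorem 1, is consistency of mPVC for random regressors and a growing horizon. Criteria of this kind for exponential families of increasing dimension were investigated by \citet{MW}.

The only earlier proof of that theorem known to us is the original one. It applies two-sided inequalities for the beta tail to candidates of all sizes. Both shape parameters may then diverge, so the gamma function has to be bounded uniformly, and the test statistics have to be truncated to keep them in the range where the inequalities are valid. Models with one variable require a different inequality. Underfitted models are excluded by means of the proof of a theorem of \citet{ZL} on $t$-statistics.

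Our contribution is to eliminate the growing dimension before any approximation is made. If the true model has $p$ variables, the $p$-value of every larger model is at least that of a fictitious model which has $p+1$ variables and fits as well as the full model. In a fixed dimension, twice the logarithm of the $p$-value is, up to a bounded term and a term common to all models, the criterion BIC of \citet{Schwarz}. Thus one comparison disposes of all larger models. Every other competitor omits a true variable, and a second comparison disposes of these. The proof needs two lemmas, each proved in one paragraph, and quotes nothing beyond textbook facts such as Stirling's formula and Cochran's theorem.

Several ingredients are not new. Bounding the fit of a candidate by that of the full model is taken from PMT, who also pass to dimension $p+1$ when estimating a normalising constant. The two comparisons follow the classical pattern for BIC (see \citet{Nishii}), and approximation by BIC was used to prove consistency of Bayes factors by \citet{Casella}. Lemma \ref{Design} is a weak form of known bounds on the smallest eigenvalue of a sample covariance matrix, such as those of \citet{Oliveira} and \citet{KM}. We prove it directly, combining the lower tail bound for nonnegative sums (cf.\ \citet{Maurer}) with the usual net argument (cf.\ \citet{Vershynin}).

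The proof also shows that the statement in PMT needs one correction. When the true model is empty, their argument covers competitors with at least two variables. A competitor with one variable can in fact win if $M_n/\sqrt n\not\to0$, which their assumptions allow.

Section 2 defines the criteria and Section 3 states the results, together with the counterexample. The theorems are proved in Section 4 and the two lemmas in the Appendix.

\section{Selection criteria based on $p$-values}
We use the setting of PMT. The rows $\bx_1',\ldots,\bx_n'$ of $\X$ are iid with finite second moments, and $\Sig_n=\E(\bx_1\bx_1')$. The sequence $M_n\geq1$ is nondecreasing, and the joint law of the regressors already on the list is unchanged when $n$ increases. A model is a subset $j$ of $f=\{1,\ldots,M_n\}$. It has $p_j$ elements and residual sum of squares $RSS(j)$. The empty model is denoted by $0$, so that $RSS(0)=\|\Y\|^2$. The true model is $t=\{i:\beta_i\neq0\}$, and $\bx_{lt}$ is the corresponding subvector of $\bx_l$.

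For a proper subset $j$ of $k$, the likelihood ratio test of $j$ against $k$ rejects for small values of $RSS(k)/RSS(j)$. Its $p$-value is the distribution function of $Beta(\frac{n-p_k}{2},\frac{p_k-p_j}{2})$ evaluated at this ratio. If $j\supseteq t$, then by Cochran's theorem the $p$-value is uniform on $(0,1)$ conditionally on any $\X$ of full column rank.

Let $F_k$, $1\leq k<n$, be the distribution function of $Beta(\frac{n-k}{2},\frac k2)$. The $p$-value for testing $0$ against $j\neq0$ is
\[
\pi_j=F_{p_j}(u_j),\qquad\text{where}\quad u_j=RSS(j)/RSS(0).
\]
Let $V_j$ be the $p$-value for testing $j\neq f$ against $f$. Given weights $a_n\geq0$, PMT complete these definitions by $\pi_0=e^{a_n}/\sqrt n$ and $V_f=1$. The selectors mPVC and MPVC are, respectively,
\[
M_m^n={\rm argmin}_{j\subseteq f}\;e^{p_ja_n}\pi_j,
\qquad
M_M^n={\rm argmax}_{j\subseteq f}\;e^{-p_ja_n}V_j .
\]
Ties are resolved in favour of a smaller model.

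\section{Results}
\subsection{Random-design regression}
The following are the assumptions of Theorem 1 in PMT, with their original labels.
\begin{enumerate}
\item[(A0)] $\E(\bx_{1t}\bx_{1t}')$ is positive definite.
\item[(A1.1')] $M_n=o(a_n+\log n)$.
\item[(A1.2)] $t\subseteq f$ for all large $n$.
\item[(A1.3)] All eigenvalues of all matrices $\Sig_n$ exceed some $\kappa>0$.
\item[(A1.4)] There is $\eta>0$ such that $M_n^{1+\eta}=o(n)$ and the vector $\bz=\Sig_n^{-1/2}\bx_1$ satisfies
$\sup_n\sup_{\|\bd\|=1}\E|\bd'\bz|^{4\lceil2/\eta\rceil}<\infty$.
\item[(A1.5)] $a_n=o(n)$.
\end{enumerate}

\begin{Theorem}
\label{T1}
Assume (A0), (A1.1') and (A1.2)--(A1.5).\\
(i) If $p_t\geq1$, then $P(M_m^n=t)\to1$.\\
(ii) If $p_t=0$, then
\begin{equation}
\label{Null}
P(M_m^n=t)=P\Big(\min_{i\in f}\pi_{\{i\}}\geq n^{-1/2}\Big)+o(1).
\end{equation}
In particular, $P(M_m^n=t)\to1$ whenever $M_n=o(\sqrt n)$.
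\end{Theorem}

PMT assert consistency in case (ii) with no further condition. The next remark shows that this is false.

\begin{Remark}\rm
Let $\betab=0$ and let the entries of $\X$ be independent and standard normal. Then $1-u_{\{i\}}$ is the squared cosine of the angle between $\Y$ and the $i$th column of $\X$. Given $\Y$, these squared cosines are independent, and by rotation invariance each has the law $Beta(\frac12,\frac{n-1}2)$. Hence the $\pi_{\{i\}}$ are independent and uniform, and (\ref{Null}) reads
\[
P(M_m^n=t)=(1-n^{-1/2})^{M_n}+o(1).
\]
For this design the condition $M_n=o(\sqrt n)$ is therefore necessary. The choice $M_n=\lceil n^{2/3}\rceil$, $a_n=n^{3/4}$, $\eta=1/4$ meets all the assumptions, (A0) and (A1.2) being vacuous, and yet gives $P(M_m^n=t)\to0$.
\end{Remark}

The exception is caused by the convention for $\pi_0$ and disappears if one puts $\pi_0=1/\sqrt n$; see Remark \ref{Convention}. As a by-product we also obtain the second theorem of PMT, with their condition $M_n=o(a_n)$ weakened to $a_n\to\infty$.

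\begin{Theorem}
\label{T2}
Assume (A0), (A1.2)--(A1.5) and $a_n\to\infty$. Then $P(M_M^n=t)\to1$.
\end{Theorem}

\subsection{Deterministic-design regression}
For nonrandom $\X$ the conditions of PMT on the design are as follows.
\begin{enumerate}
\item[(C0)] $n^{-1}\sum_{l=1}^n\bx_{lt}\bx_{lt}'$ has a positive definite limit.
\item[(C1)] The eigenvalues of $n^{-1}\X'\X$ exceed a positive constant not depending on $n$.
\end{enumerate}

\begin{Corollary}
\label{Fixed}
For nonrandom $\X$, Theorems \ref{T1} and \ref{T2} hold with (A0), (A1.3) and (A1.4) replaced by (C0), (C1) and $M_n=o(n)$.
\end{Corollary}
In the case of Theorem \ref{T1} the last condition already follows from (A1.1') and (A1.5).

\section{Proofs}
We abbreviate ``with probability tending to one'' to whp, and take $n$ so large that $t\subseteq f$ and $M_n+1<n$. The first lemma concerns the $p$-values and the second the design.

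\begin{Lemma}
\label{Beta}
$F_k(u)$ is nondecreasing in $k$ and in $u$, and $F_2(u)=u^{(n-2)/2}$. For fixed $k\geq1$,
\begin{equation}
\label{BIC}
2\log F_k(u)=n\log u+(k-2)\log n+O(1)
\end{equation}
uniformly for $u$ in a compact subset of $(0,1)$.
\end{Lemma}

\begin{Lemma}
\label{Design}
Under (A1.3) and (A1.4) there is $c>0$ such that whp $\|\X\bb\|\geq c\sqrt n\,\|\bb\|$ for all vectors $\bb$. In particular, whp $\X$ has full column rank.
\end{Lemma}

\subsection{Proof of Theorem \ref{T1}}
The selector $M_m^n$ minimises $S_j=2p_ja_n+2\log\pi_j$, and $S_0=2a_n-\log n$. Let $\Q$ be the orthogonal projection onto the column space of $\X$. Then
\[
\|\eps\|^2-\|\Q\eps\|^2=RSS(f)\leq RSS(t)\leq\|\eps\|^2,
\qquad \E\|\Q\eps\|^2\leq\sigma^2M_n=o(n).
\]
Thus $RSS(f)/n$ and $RSS(t)/n$ tend to $\sigma^2$ in probability, and
$n\log(u_t/u_f)\leq n\|\Q\eps\|^2/RSS(f)=O_P(M_n)$. By (A1.1'),
\begin{equation}
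\label{Delta}
\Delta_n:=2a_n+\log n-n\log(u_t/u_f)\cp\infty .
\end{equation}

\medskip\noindent
{\bf Case 1 ($p_t\geq1$).} By the law of large numbers and (A0), $RSS(0)/n\cp\tau:=\E Y_1^2>\sigma^2$. Hence both $u_t$ and $u_f$ tend in probability to $\rho=\sigma^2/\tau\in(0,1)$.

(a) {\it Models with $p_j>p_t$.} Since $u_j\geq u_f$, monotonicity gives $\pi_j\geq F_{p_t+1}(u_f)$. By (\ref{BIC}), all these models satisfy
\[
S_j-S_t\geq2a_n+2\log F_{p_t+1}(u_f)-2\log F_{p_t}(u_t)=\Delta_n+O_P(1).
\]
This bound does not depend on $j$ and is positive whp by (\ref{Delta}).

(b) {\it Models with $j\nsupseteq t$.} Extend the least squares estimator $\hat\betab_j$ by zeros outside $j$. It vanishes at some index in $t$, so $\|\betab-\hat\betab_j\|\geq\beta_*:=\min_{i\in t}|\beta_i|$. By the Pythagorean theorem and Lemma \ref{Design}, whp all these models satisfy
\[
\sqrt{RSS(j)-RSS(f)}=\|\X(\betab-\hat\betab_j)+\Q\eps\|
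\geq c\beta_*\sqrt n-\|\Q\eps\|\geq\tfrac12c\beta_*\sqrt n .
\]
Squaring and dividing by $RSS(0)$, we find a constant $r\in(\rho,1)$ such that whp
\begin{equation}
\label{Gap}
\min_{j\nsupseteq t}u_j\geq r .
\end{equation}
On this event Lemma \ref{Beta} gives $S_j\geq2\log F_1(r)=n\log r+o(n)$ for all nonempty $j\nsupseteq t$. Moreover, by (\ref{BIC}) and (A1.5), $S_t=n\log\rho+o_P(n)$ and $S_0=o(n)$. As $\log\rho<\log r<0$, whp $S_t<S_j$ for all $j\nsupseteq t$.

Every $j\neq t$ falls under (a) or (b), which proves (i).

\medskip\noindent
{\bf Case 2 ($p_t=0$).} Now $u_t=1$. If $p_j\geq2$, then $\pi_j\geq F_2(u_f)\geq u_f^{n/2}$, so $S_j-S_0\geq\Delta_n$, which is positive whp. For the remaining competitors, $S_{\{i\}}\geq S_0$ is equivalent to $\pi_{\{i\}}\geq n^{-1/2}$. This proves (\ref{Null}). Given $\X$ of full rank each $\pi_{\{i\}}$ is uniform, so the right side of (\ref{Null}) is at least $1-M_n/\sqrt n+o(1)$. \hfill$\Box$

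\begin{Remark}\rm
\label{Convention}
With the convention $\pi_0=1/\sqrt n$, consistency holds for every $t$ under the original assumptions. Indeed, Case 1 uses only $S_0=o(n)$. In Case 2 we still have $S_j-S_0\geq\Delta_n$ for $p_j\geq2$, and some singleton beats the empty model with probability at most $M_ne^{-a_n}/\sqrt n+o(1)$. This tends to zero, since eventually $M_ne^{-a_n}\leq(a_n+\log n)e^{-a_n}\leq1+\log n$.
\end{Remark}

\begin{Remark}\rm
PMT note that (A1.1') can be relaxed to $(a_n+\log n-M_n)/\sqrt{M_n}\to\infty$. The same is true here, because (A1.1') was used only for (\ref{Delta}). Chebyshev's inequality for chi-square variables gives $n\|\Q\eps\|^2/RSS(f)=M_n+O_P(\sqrt{M_n}+M_n^2/n)$. Under the relaxed condition eventually $M_n\leq a_n+\log n$, so $M_n^2/n=o(a_n+1)$ by (A1.4), and (\ref{Delta}) follows.
\end{Remark}

\subsection{Proof of Theorem \ref{T2}}
Given $\X$ of full rank, $V_t$ is uniform or equal to 1. As $a_n\to\infty$, whp
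\[
e^{-p_ta_n}V_t>e^{-(p_t+1)a_n}.
\]
Since $V_j\leq1$, this excludes all $j$ with $p_j>p_t$, and finishes the proof if $p_t=0$.

Let $p_t\geq1$ and fix $q\in(\rho/r,1)$. The proof of (\ref{Gap}) did not use (A1.1'), so whp $u_f/u_j\leq q$ for all $j\nsupseteq t$. On this event, with independent chi-square variables, Markov's inequality yields
\begin{align*}
V_j&\leq P\big\{(1-q)\chi^2_{n-M_n}\leq q\chi^2_{M_n-p_j}\big\}\\
&\leq\E\exp\big\{\tfrac q2\chi^2_{M_n}-\tfrac{1-q}2\chi^2_{n-M_n}\big\}
=(1-q)^{-M_n/2}(2-q)^{-(n-M_n)/2}.
\end{align*}
As $M_n=o(n)$, this bound decays exponentially in $n$. By (A1.5) it is eventually smaller than $e^{-(p_t+1)a_n}$, which excludes all $j\nsupseteq t$. \hfill$\Box$

\subsection{Proof of Corollary \ref{Fixed}}
In the proofs of the theorems, the assumptions on the design served only to obtain $M_n=o(n)$, the conclusion of Lemma \ref{Design}, and $RSS(0)/n\cp\tau>\sigma^2$. The first is now assumed and the second is (C1). For the third, (C0) shows that $\|\X\betab\|^2/n$ has a positive limit when $p_t\geq1$, and that the centred cross term $2\eps'\X\betab/n$ has variance $O(1/n)$. \hfill$\Box$

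\section{Appendix}
{\bf Proof of Lemma \ref{Beta}}\\
For independent standard normal $\xi_1,\ldots,\xi_n$, the ratio $\sum_{l>k}\xi_l^2/\sum_{l\geq1}\xi_l^2$ has distribution function $F_k$. The ratio decreases with $k$, which proves monotonicity. Next,
\[
F_k(u)=\frac{\Gamma(\frac n2)}{\Gamma(\frac{n-k}2)\Gamma(\frac k2)}\int_0^us^{(n-k)/2-1}(1-s)^{k/2-1}\,ds ,
\]
which equals $u^{(n-2)/2}$ for $k=2$. Fix $k$, keep $u$ in a compact subset of $(0,1)$, and write $\asymp$ when a ratio stays between two positive constants. The factor in front of the integral is $\asymp n^{k/2}$ by Stirling's formula. On $[0,u]$ we have $(1-s)^{k/2-1}\asymp1$, so the integral is $\asymp u^{(n-k)/2}/n\asymp u^{n/2}/n$. Hence $F_k(u)\asymp n^{k/2-1}u^{n/2}$, which is (\ref{BIC}). \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{Design}}\\
From (A1.4) we need only that $M_n\log n=o(n)$ and $K:=\sup_n\sup_{\|\bd\|=1}\E(\bd'\bz)^4<\infty$. Put $\Z=\X\Sig_n^{-1/2}$ and $s=1/(2K)$. For a unit vector $\bd$ we have $\E(\bd'\bz)^2=1$, so Markov's inequality and the bound $e^{-x}\leq1-x+x^2/2$, $x\geq0$, give
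\[
P(\|\Z\bd\|^2\leq n/2)\leq e^{sn/2}\big(\E e^{-s(\bd'\bz)^2}\big)^n
\leq e^{sn/2}(1-s+Ks^2/2)^n\leq e^{-n/(8K)}.
\]
Take a maximal $1/n$-separated subset of the unit sphere. By comparison of volumes it has at most $(2n+1)^{M_n}=e^{o(n)}$ points, so whp $\|\Z\bd\|^2>n/2$ at all of them. Since $\E\,{\rm tr}(\Z'\Z)=nM_n$, the operator norm of $\Z$ is at most $n$ with probability at least $1-M_n/n$. Every unit vector is within $1/n$ of the chosen set. Therefore whp $\|\Z\bd\|\geq\sqrt{n/2}-1\geq\sqrt n/2$ on the whole sphere, and then by (A1.3)
\[
\|\X\bb\|=\|\Z\Sig_n^{1/2}\bb\|\geq\tfrac12\sqrt{\kappa n}\,\|\bb\|
\]
for all $\bb$. \hfill$\Box$

\end{document}
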